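\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\Split}{\mathrm{Split}}

\begin{document}

\title{Limits on the Error Exponent of Outlying Sequence Detection with Clustered Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outlying sequence detection is considered in the model of Bu, Zou and Veeravalli, in which the unknown typical and outlying distributions of $M$ sequences form two clusters in KL divergence. Consistency over this model is shown to limit the error exponent of every test, whatever its complexity. The exponent is at most $-\log(1-M/k)$ on an alphabet of size $k>M$, and it is zero for continuous observations. A test with complexity linear in $M$ is then shown to be asymptotically optimal in two regimes. In both, the exponent is evaluated when the typical sequences share one distribution and the outlying sequences share another. Let $N$ be the number of outlying sequences, or $M-1$ if there is only one. For pairs separated in total variation, with symbol probabilities at least $\eps\to0$ and $4\le k=o(1/\eps)$, the best worst-case exponent is asymptotic to $N\eps$, while the K-means test attains only $\eps$. For continuous observations, if consistency is required only for likelihood ratios up to $e^L$, the best exponent at a pair with finite divergences has order $1/L$ as $L\to\infty$. If the log-likelihood ratio of the pair is unbounded above and below, this exponent is asymptotic to $\frac{\Delta}{L}\log\frac{N^N}{(N-1)^{N-1}}$, where $\Delta$ is the larger of its two divergences.
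\end{abstract}

\section{Introduction}

We consider the problem of finding an unknown minority of outlying sequences among $M$ independent sequences, each made of $n$ independent and identically distributed (i.i.d.) samples. The generating distributions are unknown. They may differ from one sequence to the next, but they form two clusters: every Kullback--Leibler (KL) divergence inside the typical group or inside the outlying group is smaller than every divergence between the groups.

This model was introduced for finite alphabets by Bu, Zou and Veeravalli \cite{bzv}. They proved that one step of K-means clustering is exponentially consistent in it and takes time linear in $M$. They also showed that the generalized likelihood test of \cite{lnv}, which is designed for identical distributions within each group, can fail. Their experiments suggested that further K-means steps increase the error exponent, and they expected the approach to carry over to continuous distributions. Two questions arise: (1) how large the exponent of a test for this model can be; and (2) whether exponential consistency survives beyond finite alphabets.

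The intuition for our answers is that KL clusters are cheap to imitate. Suppose that one group of sequences happens to avoid a rare set of symbols, while the other sequences avoid a different rare set. The divergences between these two groups are then very large in both directions, so the data look like a well-clustered instance with the wrong outlying set. A consistent test must follow this appearance. The probability of the imitation is governed by the masses of the rare sets, and not by the distance between the true clusters.

We note that the sensitivity of KL divergence to rare symbols is well known. It is the reason that likelihood ratios are assumed to be bounded in divergence estimation \cite{bzlv-est}, and in the KL-based test of \cite{bzlv-cont} for one continuous outlier and a known typical distribution. Our converses start from the classical change of measure of Stein and Bahadur \cite{bahadur}. General topological conditions for consistent testing are given in \cite{dp}. The new work here is to find the cheapest imitations in the cluster model, and a linear-time test that no cheaper imitation can mislead.

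The closest earlier impossibility result is in \cite{lnv}. It excludes exponential consistency when the number of outliers is unknown and their distributions are arbitrary, and the cluster condition of \cite{bzv} was introduced to avoid it. Later low-complexity tests \cite{dwz,zz,gkmt} assume a common typical distribution. Exponentially consistent clustering of continuous sequences was obtained in \cite{wang}, with clusters defined by the Kolmogorov--Smirnov distance or the maximum mean discrepancy. To our knowledge, no upper bound on the exponent specific to the KL cluster model was known.

Our contributions are the following. We show that any test that is consistent over the cluster model has exponent at most $-\log(1-M/k)$ on an alphabet of size $k>M$, at every instance and however well the clusters are required to be separated. On the real line the exponent is zero, although every subexponential rate is achievable. We then construct a linear-complexity test that is exponentially consistent over the model, on finite alphabets or under a known likelihood ratio bound $e^L$. We evaluate it on instances with one typical and one outlying distribution. When the smallest symbol probability tends to zero, its worst-case exponent is optimal to first order and is $N$ times that of the test in \cite{bzv}, with $N$ as in the abstract. The optimal factor jumps to $M$ if the cluster condition is given any multiplicative slack. On the real line, for each pair with a bounded likelihood ratio and all large $L$, our test is within $O(Le^{-L})$ of the optimal exponent, which has order $1/L$. For pairs such as shifted Gaussians we find the leading constant. We also show by example that a second K-means step can destroy consistency.

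Section~\ref{sec:model} describes the model. Section~\ref{sec:kmeans} recalls the K-means test and its limitations. Section~\ref{sec:converse} gives the upper bound for arbitrary tests. Section~\ref{sec:test} presents the new test and the matching results, and Section~\ref{sec:con} concludes. Proofs that are only sketched in the text are given in full in the appendices.

\section{Problem Model}\label{sec:model}

The alphabet $\Y$ is a finite set or $\R$. The generating distributions have positive densities with respect to counting or Lebesgue measure, and are identified with these densities. Logarithms are natural, and $\|\cdot\|$ is the $L_1$ norm. We often write the KL divergence as
\[
D(q\|p)=\int p\,\phi(q/p),\qquad \phi(r)\triangleq r\log r-r+1\ge0 .
\]

There are $M\ge3$ independent sequences, and sequence $i$ consists of $n$ i.i.d.\ samples from $p_i$. We call $p=(p_1,\dots,p_M)$ a configuration, and put
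\[
J(q\|p)\triangleq\sum_{i=1}^M D(q_i\|p_i).
\]
The outlying set $S$ belongs to $\mathcal S\triangleq\{S\subset\{1,\dots,M\}:1\le|S|<M/2\}$, and its size $T$ is not known to the test. We write $i\sim j$ if $i$ and $j$ are both in $S$ or both in $S^C$. The error exponent of a test $\delta$ at a configuration $p$ with outlying set $S$ is
\[
\alpha(\delta,p)\triangleq\liminf_{n\to\infty}-\frac1n\log\PP_p(\delta\ne S).
\]
All our upper bounds also hold for the limit superior and for randomized tests.

\subsection{Two Scenarios}

In the \emph{clustered} scenario, we fix $\lambda\ge1$ and $1\le L<\infty$, and let $\Theta_{\lambda,L}(S)$ be the set of configurations such that
\begin{align}
\lambda\max_{i\sim j}D(p_i\|p_j)&<\min_{i\not\sim j}D(p_i\|p_j),\label{eq:cluster}\\
p_i&\le e^Lp_j\quad\text{for all }i,j.\label{eq:ratio}
\end{align}
The maximum and minimum are over ordered pairs. We set $\Theta_{\lambda,\infty}(S)\triangleq\bigcup_L\Theta_{\lambda,L}(S)$. For finite $\Y$, the class $\Theta_{1,\infty}$ is exactly the model of \cite[Eq.~(2)]{bzv}. A larger $\lambda$ or a smaller $L$ makes detection easier.

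\begin{definition}
A test $\delta$ is $(\lambda,L)$-consistent if $\PP_p(\delta\ne S)\to0$ for all $S\in\mathcal S$ and $p\in\Theta_{\lambda,L}(S)$. It is exponentially $(\lambda,L)$-consistent if $\alpha(\delta,p)>0$ for all such $S$ and $p$.
\end{definition}

In the \emph{homogeneous} scenario, $p_i=\mu$ for $i\in S$ and $p_j=\pi\ne\mu$ for $j\in S^C$. For such a configuration we write
\[
\tau\triangleq\|\mu-\pi\|,\qquad
\Delta\triangleq\max\{D(\mu\|\pi),D(\pi\|\mu)\},\qquad
N\triangleq\begin{cases}T,&T\ge2,\\ M-1,&T=1.\end{cases}
\]
Thus $N$ is the size of the smallest group that can be divided in two. Our sharp results concern the exponent that a test can have in the homogeneous scenario while being consistent in the clustered one.

\section{K-Means Test}\label{sec:kmeans}

In this section, $\Y$ is finite and $\gamma_i$ is the empirical distribution of sequence $i$. For dissimilarities $d(i,j)$, choose $v\in\argmax_{i\ne1}d(i,1)$, and let $\Split(d)$ be the partition of $\{1,\dots,M\}$ into
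\[
\{v\}\cup\{i\ne1:d(i,v)<d(i,1)\}
\]
and its complement. Then
\begin{equation}\label{eq:split}
\max_{i\sim j}d(i,j)<\min_{i\not\sim j}d(i,j)\quad\Longrightarrow\quad\Split(d)=\{S,S^C\},
\end{equation}
because $v\not\sim1$, and each index is closer to whichever of $1$ and $v$ lies in its own group.

The test $\delta_3^{(\ell)}$ of \cite[Algorithm~3]{bzv} starts from an arbitrary sequence, which we take to be the first. Its first step computes $\Split(d)$ with $d(i,j)=D(\gamma_i\|\gamma_j)$. Each later step forms the mean $c$ of each class and reassigns every $i$ to the class that minimizes $D(\gamma_i\|c)$. After $\ell$ steps, the smaller class is declared outlying.

\begin{proposition}\cite[Theorem 4]{bzv}\label{prop:bzv}
On a finite alphabet, $\delta_3^{(1)}$ is exponentially $(1,\infty)$-consistent and has time complexity $O(M)$.
\end{proposition}

A single rare symbol limits the exponent of this test, for any number of steps.

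\begin{proposition}\label{prop:kmeans}
If $1\notin S$, then $\alpha(\delta_3^{(\ell)},p)\le-\log(1-\min_yp_1(y))$ for every $\ell\ge1$.
\end{proposition}

\begin{proof}
Let $y_0$ minimize $p_1$. Consider the event that $\gamma_1(y_0)=1/n$ and $\gamma_i\ge p_i/2$ for all $i\ge2$. Its probability is $(1-p_1(y_0))^ne^{o(n)}$. On this event, for $i\ge2$,
\[
D(\gamma_i\|\gamma_1)\ge\tfrac12p_i(y_0)\log n-\log2,
\]
while $D(\gamma_i\|c)$ is bounded uniformly in $n$ for every average $c$ of some of $\gamma_2,\dots,\gamma_M$. For large $n$, every step therefore returns the classes $\{1\}$ and $\{2,\dots,M\}$.
\end{proof}

The next example shows that Proposition~\ref{prop:bzv} does not extend to $\ell\ge2$, for any $\lambda$.

\begin{example}\label{ex:two}
Let $\Y=\{1,\dots,6\}$, $M=5$ and $S=\{1,2\}$. For small $\eta>0$, put $\omega=\exp(-\eta^{-3/2})$ and give the symbols $1,\dots,4$ the masses
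\begin{align*}
p_1&:(\eta^2,\omega,\eta,\eta),& p_2&:(\omega,\eta^2,\eta,\eta),\\
p_3,p_4&:(\eta,\eta,\eta^2,\omega),& p_5&:(\eta,\eta,\omega,\eta^2).
\end{align*}
Divide the remaining mass between the symbols $5,6$ in the proportions $r=(\frac13,\frac23)$ for $p_1,p_2,p_3$, and $r'=(\frac23,\frac13)$ for $p_4,p_5$. As $\eta\to0$, divergences inside $S$ and inside $S^C$ stay bounded, and those between them are at least $\eta(\log(\eta/\omega)-1)\to\infty$. So $p\in\Theta_{\lambda,\infty}(S)$ for small $\eta$.

Run the algorithm on $p$ itself. The first step is correct by \eqref{eq:split}. The means of the classes $\{1,2\}$, $\{3,4,5\}$, $\{1,2,3\}$ and $\{4,5\}$ give mass at least $\eta^2/3$ to each of the first four symbols. These symbols thus contribute $O(\eta\log\frac1\eta)$ to the divergences in the later steps, which are decided by $r$ and $r'$. The second step uses the centers $r$ and $(r+2r')/3$, and returns $\{1,2,3\}$ and $\{4,5\}$. This partition is a fixed point. All assignments are strict, so for every $\ell\ge2$ the test $\delta_3^{(\ell)}$ outputs $\{4,5\}$ with probability tending to one.
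\end{example}

\section{Upper Bound for Arbitrary Tests}\label{sec:converse}

For a configuration $p$ with outlying set $S$, define the cost of imitating another outlying set by
\begin{equation}\label{eq:E}
E_{\lambda,L}(p)\triangleq\inf\big\{J(q\|p):\ q\in\Theta_{\lambda,L}(S'),\ S'\in\mathcal S,\ S'\ne S\big\}.
\end{equation}
The following is the standard change of measure \cite{bahadur}.

\begin{proposition}\label{prop:stein}
If $\delta$ is $(\lambda,L)$-consistent, then $\alpha(\delta,p)\le E_{\lambda,L}(p)$.
\end{proposition}

\begin{proof}
For $q$ and $S'$ as in \eqref{eq:E}, the data processing inequality gives
\[
nJ(q\|p)\ge\PP_q(\delta=S')\log\frac1{\PP_p(\delta=S')}-\log2 .
\]
Here $\PP_q(\delta=S')\to1$ and $\PP_p(\delta=S')\le\PP_p(\delta\ne S)$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $\lambda\ge1$, let $\delta$ be $(\lambda,\infty)$-consistent, and let $p\in\Theta_{\lambda,\infty}(S)$. For any $S'\in\mathcal S\setminus\{S\}$ and any disjoint sets $Z,Z'\subset\Y$ of positive measure,
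\begin{equation}\label{eq:converse}
\alpha(\delta,p)\le-\sum_{i\in S'}\log\big(1-p_i(Z)\big)-\sum_{j\notin S'}\log\big(1-p_j(Z')\big).
\end{equation}
In particular, $\alpha(\delta,p)\le-\log(1-M/|\Y|)$ if $M<|\Y|<\infty$, and $\alpha(\delta,p)=0$ if $\Y=\R$.
\end{theorem}

\begin{proof}
Put $Z_i=Z$ for $i\in S'$ and $Z_i=Z'$ otherwise. Obtain $q_i$ by multiplying $p_i$ by $e^{-s}$ on $Z_i$ and normalizing. The normalizing constant lies in $[1-p_i(Z_i),1]$, so $D(q_i\|p_i)\le-\log(1-p_i(Z_i))$.

If $Z_i=Z_j$, the factor $e^{-s}$ cancels in $q_i/q_j$, and $D(q_i\|q_j)$ is bounded uniformly in $s$. If $Z_i\ne Z_j$, then $q_i(Z_j)\ge p_i(Z_j)>0$ and $q_j(Z_j)\to0$, so $D(q_i\|q_j)\to\infty$ as $s\to\infty$. For each $s$ the likelihood ratios of $q$ are bounded. Hence $q\in\Theta_{\lambda,\infty}(S')$ for large $s$, and Proposition~\ref{prop:stein} gives \eqref{eq:converse}.

For finite $\Y$, let $(Z,Z')$ be a uniformly random pair of distinct singletons. Then $\sum_ip_i(Z_i)$ has mean $M/|\Y|$, and $\prod_i(1-p_i(Z_i))\ge1-\sum_ip_i(Z_i)$. For $\Y=\R$, let the measures of $Z$ and $Z'$ tend to zero.
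\end{proof}

\begin{remark}
The same proof gives exponent zero on a countably infinite alphabet. The loss is caused by the requirement of consistency in the clustered scenario. Without that requirement, $\Split$ with the $L_1$ distance has exponent at least $\tau^2/50$ in the homogeneous scenario, whatever the alphabet; see the proof of Lemma~\ref{lem:error}.
\end{remark}

\section{Verified Clustering Test}\label{sec:test}

Proposition~\ref{prop:stein} suggests trusting the KL partition only when the data look clustered, and using a robust partition otherwise. Checking \eqref{eq:cluster} directly involves order $M^2$ divergences. We check only $O(M)$ averages of them.

Let $\Pi_n$ be a partition of $\Y$ into $k_n$ cells. For finite $\Y$, the cells are the symbols. For $\Y=\R$, we use nested partitions into nondegenerate intervals that together generate the Borel sets, with $k_n\log n=o(n)$; the growth of $k_n$ may be arbitrarily slow. From now on $\gamma_i$ is the empirical distribution of sequence $i$ on $\Pi_n$, and $p_i^{[n]}$ is the distribution that $p_i$ induces on $\Pi_n$.

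The test $\delta^*$ is given in Algorithm~\ref{al:test}. Its parameters are $\lambda$ and $L$, and $L=\infty$ is allowed when $\Y$ is finite. The regularization step ensures that $\tg_i\le e^L\tg_j$. Cells that no sequence visits are ignored.

\begin{algorithm}[t]
\caption{Verified clustering test $\delta^*$}\label{al:test}
\begin{algorithmic}
\State \textbf{Input:} $\gamma_1,\dots,\gamma_M$, and the parameters $\lambda$, $L$.
\State \textbf{Output:} An element of $\mathcal S$.
\State \{Robust Step\}
\State $H\leftarrow\Split(d)$ with $d(i,j)=\|\gamma_i-\gamma_j\|$
\State $S_H\leftarrow$ the smaller class of $H$ (or $\{1\}$ if the sizes are equal)
\State \{Regularization Step\}
\If{$L<\infty$}
\State $w(y)\leftarrow\big(\max_i\gamma_i(y)-e^L\min_i\gamma_i(y)\big)_+/(e^L-1)$ for each cell $y$
\Else
\State $w\leftarrow0$; \textbf{return} $S_H$ if some $\gamma_i(y)=0$
\EndIf
\State $\tg_i\leftarrow(\gamma_i+w)/(1+\|w\|)$ for each $i$
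\State \{Clustering Step\}
\State $P\leftarrow\Split(d)$ with $d(i,j)=D(\tg_i\|\tg_j)$
\State \{Verification Step\}
\State Call each nonempty intersection of a class of $H$ and a class of $P$ a \emph{block}
\For{each block $C$ and each index $j$ with $C\ne\{j\}$}
\State $A(C,j)\leftarrow$ the average of $D(\tg_i\|\tg_j)$ over $i\in C\setminus\{j\}$
\EndFor
\State $t\leftarrow\max\{A(C,j):C\text{ and }j\text{ in the same class of }P\}$
\State $t'\leftarrow\min\{A(C,j):C\text{ and }j\text{ in different classes of }P\}$
\If{$\lambda t<t'$ and the classes of $P$ have different sizes}
\State accept $P$ and \textbf{return} its smaller class
\EndIf
\State \textbf{Return} $S_H$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:consistent}
Suppose that $L<\infty$ or that $\Y$ is finite. Then $\delta^*$ is exponentially $(\lambda,L)$-consistent, and takes $O(Mk_n)$ operations given the empirical distributions. Furthermore, let $\Y=\R$ and $0\le a_n=o(n)$. There is a sequence $L_n\to\infty$ such that $\delta^*$, run with $L=L_n$, satisfies $\PP_p(\delta^*\ne S)\le e^{-a_n}$ for every $S\in\mathcal S$, every $p\in\Theta_{\lambda,\infty}(S)$ and all $n\ge n_0(p)$.
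\end{theorem}

\begin{proof}[Proof sketch]
The regularized divergences are Lipschitz in the empirical distributions, with a constant that does not depend on $k_n$. Near the true configuration, $P$ is therefore correct and is accepted. The full proof is in Appendix~\ref{app:consistent}.
\end{proof}

Theorems~\ref{thm:converse} and~\ref{thm:consistent} determine what is possible on $\R$ when no bound on the likelihood ratios is known: every subexponential rate is achievable, and no exponential rate is.

\subsection{Finite Alphabets with Rare Symbols}

Fix $M$, $T$, $\lambda$ and $\tau_0\in(0,2)$. Let $\mathcal F_\eps$ be the set of homogeneous configurations with $|S|=T$, with $\tau\ge\tau_0$, and with all symbol probabilities at least $\eps$. The alphabet may depend on $\eps$. Write
\[
\alpha_\eps(\delta)\triangleq\inf_{p\in\mathcal F_\eps}\alpha(\delta,p),\qquad
K_\lambda\triangleq\begin{cases}N,&\lambda=1,\\ M,&\lambda>1.\end{cases}
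\]

\begin{theorem}\label{thm:finite}
Let $\eps\to0$ with $4\le|\Y|=o(1/\eps)$, and run $\delta^*$ with $L=\infty$. Then
\[
\sup_{\delta\ (\lambda,\infty)\text{-consistent}}\alpha_\eps(\delta)=(K_\lambda+o(1))\,\eps,
\qquad
\alpha_\eps(\delta^*)=(K_\lambda+o(1))\,\eps .
\]
In comparison, $\alpha_\eps(\delta_3^{(1)})=(1+o(1))\eps$, and $\alpha_\eps(\delta_3^{(\ell)})\le(1+o(1))\eps$ for every $\ell$.
\end{theorem}

\begin{proof}[Proof sketch]
At total cost $O(\eps)$, the divergences $D(\,\cdot\,\|\gamma_j)$ can increase substantially only if sequence $j$ nearly misses a symbol, which costs about $\eps$. Passing verification with a wrong partition requires this of every member of one group. If $\lambda>1$, it requires this of all $M$ sequences. The converse for $\lambda>1$ is Theorem~\ref{thm:converse}. For $\lambda=1$, the asymmetry of KL divergence allows an imitation that leaves $M-N$ sequences unchanged. The full proof is in Appendix~\ref{app:finite}.
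\end{proof}

In this regime the worst-case exponent of the test in Proposition~\ref{prop:bzv} can thus be improved by the factor $N$, and by no more. The test $\delta^*$ obtains this factor without knowing $\eps$, $\tau_0$ or $T$.

\subsection{Continuous Observations}

Let $\Y=\R$ and $L<\infty$. We first show that checking averages loses almost nothing against the bound of Proposition~\ref{prop:stein}, configuration by configuration.

\begin{theorem}\label{thm:exact}
For every homogeneous $p\in\Theta_{\lambda,L}(S)$,
\[
\alpha(\delta^*,p)\ge\min\Big\{E_{\lambda,L}(p)-\frac{M^2(L+3)}{e^L-1},\ \frac{\tau^2}{50}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Suppose that a wrong partition passes verification. Subdivide every cell, and on each part apply a different permutation of the sequences within the blocks. This time sharing turns averages of divergences into individual divergences at almost no cost, and so produces a feasible point in \eqref{eq:E}. The full proof is in Appendix~\ref{app:exact}.
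\end{proof}

We next find the size of the optimal exponent. For $m\ge2$, define
\[
g(m)\triangleq\log\frac{m^m}{(m-1)^{m-1}}=\log m+(m-1)\log\frac m{m-1}.
\]
This function is increasing and lies between $\log m$ and $1+\log m$.

\begin{theorem}\label{thm:cont}
Fix $\lambda\ge1$ and a homogeneous configuration $p$ on $\R$ with $\Delta<\infty$; its likelihood ratio need not be bounded. As $L\to\infty$,
\[
\big(g(N)-o(1)\big)\frac{\lambda\Delta}L\le\alpha(\delta^*,p)\le E_{\lambda,L}(p)\le\big(g(M)+o(1)\big)\frac{\lambda\Delta}L .
\]
If $\log(\mu/\pi)$ is essentially unbounded above and below, then $g(M)$ can be replaced by $g(N)$. In that case the best exponent at $p$ of a $(\lambda,L)$-consistent test and the exponent of $\delta^*$ are both $(g(N)+o(1))\lambda\Delta/L$.
\end{theorem}

\begin{proof}[Proof sketch]
A wrong partition places a typical and an outlying sequence together, so $t$ is at least about $\Delta$. It also divides one group, whose parts must then be at average divergence about $\lambda\Delta$ or more in both directions. Lemma~\ref{lem:key} bounds the cost of such a division from below. A matching construction separates one sequence from all the others on two sets of measure $O(1/L)$. The full proof is in Appendix~\ref{app:cont}.
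\end{proof}

For example, let $\pi=\mathcal N(0,1)$, $\mu=\mathcal N(\theta,1)$, $T=2$ and $\lambda=1$. The optimal exponent is then $(1+o(1))\theta^2(\log2)/L$ for every $M\ge5$.

If instead $\log(\mu/\pi)$ is bounded, then for all large $L$ we have $p\in\Theta_{\lambda,L}(S)$ and $E_{\lambda,L}(p)<\tau^2/50$. By Theorem~\ref{thm:exact}, no $(\lambda,L)$-consistent test then improves on the exponent of $\delta^*$ by more than $M^2(L+3)/(e^L-1)$. This includes tests of unlimited complexity that are designed for the particular pair $(\mu,\pi)$.

\begin{remark}
In all these results $n\to\infty$ first. The imitating configurations have large likelihood ratios, and a consistent test may need very many samples to recognize them. The upper bounds therefore do not describe the error probability at moderate $n$.
\end{remark}

\section{Conclusion}\label{sec:con}

We have bounded the error exponent of every test that is consistent when the typical and outlying distributions form KL clusters. The bound vanishes as the alphabet grows, and exponential consistency is impossible on the real line without a further restriction such as a known likelihood ratio bound. We have also given a test of linear complexity in $M$. In the homogeneous scenario, it is first-order optimal in the worst case as the smallest symbol probability vanishes. On the real line it is first-order optimal as $L\to\infty$ for each pair with finite divergences whose log-likelihood ratio is bounded, or is unbounded on both sides. If the log-likelihood ratio is unbounded on one side only, our bounds leave a factor $g(M)/g(N)$. The optimal exponent at configurations that are not homogeneous also remains open.

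\appendix
\section*{Appendix}

\section{Useful Lemmas}

We use Pinsker's inequality $\|q-p\|^2\le2D(q\|p)$, the log-sum inequality, and the convexity and data processing properties of $D$ \cite{ct}. We also use that $D(q^{[n]}\|p^{[n]})\to D(q\|p)$ and $\|q^{[n]}-p^{[n]}\|\to\|q-p\|$ along nested partitions that generate the Borel sets \cite{gray}.

\begin{lemma}[Method of types \cite{ct}]\label{lem:types}
For every $r\ge0$,
\[
\PP_p\big(J(\gamma\|p^{[n]})\ge r\big)\le(n+1)^{Mk_n}e^{-nr}.
\]
Hence $\alpha(\delta,p)\ge r$ if, as $n\to\infty$, every error of $\delta$ implies $J(\gamma\|p^{[n]})\ge r-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:error}
Let $p$ be homogeneous, and let $n$ be so large that $\|\mu^{[n]}-\pi^{[n]}\|\ge4\tau/5$. Suppose that $J(\gamma\|p^{[n]})<\tau^2/50$ and $\delta^*\ne S$. Then $H=\{S,S^C\}$, the partition $P\ne H$ is accepted, and the following hold.
\begin{enumerate}
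\item[(i)] $t\ge\min_{i\in S,\,j\in S^C}D(\tg_i\|\tg_j)$ and $t\ge\min_{i\in S,\,j\in S^C}D(\tg_j\|\tg_i)$.
\item[(ii)] Some $X\in\{S,S^C\}$ is the union of two blocks $X_1,X_2$ in different classes of $P$, and $|X|\ge N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Pinsker's inequality, $\|\gamma_i-p_i^{[n]}\|<\tau/5$ for all $i$. So $\|\gamma_i-\gamma_j\|$ is below $2\tau/5$ if $i\sim j$, and above $2\tau/5$ otherwise. By \eqref{eq:split}, $H=\{S,S^C\}$, and an error requires that some $P\ne H$ be accepted.

Both partitions have two classes, so neither refines the other. Thus some class of $P$ contains a block $C\subset S$ and a block $C'\subset S^C$. Then $t\ge A(C,j)$ for $j\in C'$ and $t\ge A(C',i)$ for $i\in C$, which gives (i). Likewise some class $X$ of $H$ meets both classes of $P$. Since $|X|\ge2$, we have $|X|\ge N$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $X_1,X_2$ be disjoint index sets of sizes $a,b\ge1$, and put $m=a+b$. There are numbers $\rho_L\to0$ as $L\to\infty$, depending only on $a,b,L$, with the following property. Let $q_i$, $i\in X_1\cup X_2$, be distributions on any finite set with $q_i\le e^Lq_j$ for all $i,j$, and let $\bar q$ be their mean. Let $\bar D_{12}$ and $\bar D_{21}$ be the averages of $D(q_i\|q_j)$ and of $D(q_j\|q_i)$ over $i\in X_1$, $j\in X_2$. Then
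\[
g(m)\min\{\bar D_{12},\bar D_{21}\}\le a\log\frac ma\cdot\bar D_{12}+b\log\frac mb\cdot\bar D_{21}\le(1+\rho_L)L\sum_iD(q_i\|\bar q).
\]
\end{lemma}

\begin{proof}
For fixed $m$, the sum $a\log\frac ma+b\log\frac mb$ is concave in $a$ and equals $g(m)$ at $a=1$ and $a=m-1$. This gives the first inequality.

We prove the second symbol by symbol. For a positive vector $x$ with $\sum_ix_i=1$, put
\begin{align*}
F(x)&=\sum_{i\in X_1,\,j\in X_2}\Big[\frac{\log(m/a)}b\,x_j\phi\Big(\frac{x_i}{x_j}\Big)+\frac{\log(m/b)}a\,x_i\phi\Big(\frac{x_j}{x_i}\Big)\Big],\\
I(x)&=\sum_ix_i\log(mx_i).
\end{align*}
By homogeneity, it suffices to show that $F(x)\le(1+\rho_L)LI(x)$ whenever all ratios $x_i/x_j$ are at most $e^L$. If no such $\rho_L$ exist, there are $\rho>0$, a sequence $L\to\infty$ and such vectors $x^L$ with $F(x^L)>(1+\rho)LI(x^L)$. Pass to a subsequence along which $x^L\to x$.

Near the uniform vector $u$, we have $F=O(\|\cdot-u\|^2)$ and $I\ge\frac12\|\cdot-u\|^2$. So $x\ne u$, and $I(x^L)\to I(x)>0$. The ratio bound gives
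\[
\limsup_{L\to\infty}\frac1L\,x^L_j\phi(x^L_i/x^L_j)\le x_i\mathbf 1\{x_j=0\}.
\]
Let $s$ and $r$ be the fractions of zero coordinates of $x$ in $X_1$ and in $X_2$, respectively. Then $\limsup F(x^L)/L\le\sum_ix_i\omega_i$, where $\omega_i=r\log\frac ma$ on $X_1$ and $\omega_i=s\log\frac mb$ on $X_2$. Using $z^r\le1-r+rz$, we get
\begin{align*}
\sum_{i:x_i>0}e^{\omega_i}&=a(1-s)\Big(\frac ma\Big)^r+b(1-r)\Big(\frac mb\Big)^s\\
&\le(1-s)(a+rb)+(1-r)(b+sa)=m(1-rs)\le m .
\end{align*}
By Jensen's inequality,
\[
\sum_ix_i\omega_i-I(x)=\sum_{i:x_i>0}x_i\log\frac{e^{\omega_i}}{mx_i}\le0 .
\]
Hence $\limsup F(x^L)/L\le I(x)$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:consistent}}\label{app:consistent}

There are at most four blocks, and
\[
|C\setminus\{j\}|\,A(C,j)=\sum_{i\in C}\sum_y\tg_i(y)\log\tg_i(y)-\sum_y\Big(\sum_{i\in C}\tg_i(y)\Big)\log\tg_j(y).
\]
Once the sums over $C$ are stored, each $A(C,j)$ takes $O(k_n)$ operations. The other steps also take $O(Mk_n)$ operations in total.

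If $\tg$ satisfies \eqref{eq:cluster} for $S$, then $P=\{S,S^C\}$ by \eqref{eq:split}, and averaging gives $\lambda t<t'$. The test is then correct. For finite $\Y$ and $L=\infty$, this applies to all $\gamma$ in a neighborhood of $p$, and Lemma~\ref{lem:types} gives a positive exponent.

Now let $p\in\Theta_{\lambda,L_0}(S)$ and $L_0\le L<\infty$. Put $\zeta=\sum_i\|\gamma_i-p_i^{[n]}\|$. Since $p^{[n]}$ satisfies \eqref{eq:ratio},
\[
w(y)\le\frac{e^L+1}{e^L-1}\max_i\big|\gamma_i(y)-p_i^{[n]}(y)\big| .
\]
As $L\ge1$, it follows that $\|w\|\le3\zeta$ and $\|\tg_i-p_i^{[n]}\|\le2\|w\|+\zeta\le7\zeta$. On the convex cone $e^{-L}\le u/v\le e^L$, both partial derivatives of $u\log(u/v)$ are at most $e^L$ in absolute value. Therefore
\begin{equation}\label{eq:lip}
\big|D(\tg_i\|\tg_j)-D(p_i^{[n]}\|p_j^{[n]})\big|\le14e^L\zeta .
\end{equation}
For large $n$, the configuration $p^{[n]}$ satisfies \eqref{eq:cluster} with at least half the gap of $p$. Also $\zeta^2\le2MJ(\gamma\|p^{[n]})$. So an error implies $J(\gamma\|p^{[n]})\ge ce^{-2L}$, where $c>0$ and the threshold on $n$ do not depend on $L$. By Lemma~\ref{lem:types},
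\[
\PP_p(\delta^*\ne S)\le\exp\big(Mk_n\log(n+1)-cne^{-2L}\big).
\]
For fixed $L$, this is exponential consistency. For the last claim, let $b_n=a_n+k_n\log(n+1)=o(n)$ and $L_n=\max\{1,\frac14\log(n/b_n)\}$. Then $L_n\to\infty$ and $ne^{-2L_n}/b_n\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\textbf{Lower bounds.} Fix $\theta\in(0,1)$. In this part, $o(1)$ is uniform over $\mathcal F_\eps$ and over the data. Call sequence $j$ \emph{depleted} if $\gamma_j(y)<\theta p_j(y)$ for some $y$. A depleted sequence has $D(\gamma_j\|p_j)\ge\eps\phi(\theta)$.

Write $D_{ij}=D(p_i\|p_j)$, which is zero if $i\sim j$ and at least $\tau_0^2/2$ otherwise. We claim that $J(\gamma\|p)\le M\eps$ implies
\begin{align}
D(\gamma_i\|\gamma_j)&\ge D_{ij}-o(1)(1+D_{ij})&&\text{for all }i,j,\label{eq:low}\\
D(\gamma_i\|\gamma_j)&\le D_{ij}+o(1)(1+D_{ij})&&\text{if $j$ is not depleted.}\label{eq:up}
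\end{align}
Indeed, $\phi(\gamma_i(y)/p_i(y))\le M$ for every $y$, so $\gamma_i\le Rp_i$ with $R=\max\{e^2,M\}$. Also $\|\gamma_i-p_i\|\le\sqrt{2M\eps}$. Decompose
\[
D(\gamma_i\|\gamma_j)=D(\gamma_i\|p_i)+\sum_y\gamma_i\log\frac{p_i}{p_j}+\sum_y\gamma_i\log\frac{p_j}{\gamma_j}.
\]
The first term lies in $[0,M\eps]$. The second is within $\sqrt{2M\eps}\log\frac1\eps$ of $D_{ij}$. In the third, the symbols outside $U=\{y:\gamma_j(y)\ge\theta p_j(y)\}$ contribute nonnegative amounts, and there are no such symbols if $j$ is not depleted. On $U$,
\[
\Big|\log\frac{p_j}{\gamma_j}\Big|\le\min\Big\{\log\frac R\theta,\ \frac{|\gamma_j-p_j|}{\theta p_j}\Big\}.
\]
Let $V=\{y:p_i(y)>\eps^{-1/4}p_j(y)\}$. From $D_{ij}=\sum_yp_j\phi(p_i/p_j)$ we get $p_i(V)\le D_{ij}/(\frac14\log\frac1\eps-1)$. Use the first bound on $U\cap V$ and the second on $U\setminus V$. This gives
\[
\sum_{y\in U}\gamma_i\Big|\log\frac{p_j}{\gamma_j}\Big|\le Rp_i(V)\log\frac R\theta+\frac{R\,\eps^{-1/4}\sqrt{2M\eps}}\theta=o(1)(1+D_{ij}),
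\]
and proves \eqref{eq:low} and \eqref{eq:up}.

Suppose that $\delta^*$ errs and $J(\gamma\|p)\le M\eps$. For small $\eps$, Lemma~\ref{lem:error} applies with $\tg=\gamma$. By part (i) and \eqref{eq:low}, $t\ge(1-o(1))\Delta$. For $j\in X_1$ we have $A(X_2,j)>t$, whereas \eqref{eq:up} would give $A(X_2,j)=o(1)$ if $j$ were not depleted. The same holds with $X_1$ and $X_2$ exchanged. So at least $N$ sequences are depleted.

If $\lambda>1$, take any $j$ and any block $C$ in the other class of $P$. Then $A(C,j)>\lambda(1-o(1))\Delta$, whereas \eqref{eq:up} would give $A(C,j)\le(1+o(1))\Delta$. So all $M$ sequences are depleted.

Since $K_\lambda\phi(\theta)\le M$, every error implies $J(\gamma\|p)\ge K_\lambda\phi(\theta)\eps$ when $\eps$ is small. Lemma~\ref{lem:types} gives $\alpha_\eps(\delta^*)\ge K_\lambda\phi(\theta)\eps$, and $\phi(\theta)\to1$ as $\theta\to0$.

For the K-means test, $J(\gamma\|p)<\eps\phi(\theta)$ implies that no sequence is depleted. By \eqref{eq:low}, \eqref{eq:up} and \eqref{eq:split}, $\delta_3^{(1)}$ is then correct. Thus $\alpha_\eps(\delta_3^{(1)})\ge(1-o(1))\eps$.

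\medskip
\textbf{Upper bounds.} Take $S$ with $1\notin S$, and let $X\in\{S,S^C\}$ have size $N$. Let the sequences in $X$ have distribution $\nu$ and the others $\nu'$. Both give mass $\eps$ to every symbol other than $3$ and $4$. On $\{3,4\}$, they are proportional to $\nu_0=(1-u,u)$ and $\nu_0'=(v,1-v)$, where $2(1-u-v)>\tau_0$. As $|\Y|\eps\to0$, this configuration $p$ belongs to $\mathcal F_\eps$ for small $\eps$.

Proposition~\ref{prop:kmeans} gives $\alpha(\delta_3^{(\ell)},p)\le-\log(1-\eps)$. Theorem~\ref{thm:converse} with $Z=\{1\}$ and $Z'=\{2\}$ gives $\alpha(\delta,p)\le-M\log(1-\eps)$ for every $(\lambda,\infty)$-consistent $\delta$. This settles $\lambda>1$.

Let $\lambda=1$ and fix $\kappa>1$. Put $D_1=D(\nu_0\|\nu_0')$ and $D_0=D(\nu_0'\|\nu_0)$. For fixed $u$ and $v\to0$, $D_1\to\infty$ while $D_0$ stays bounded. We may therefore fix $u$, $v$ and a number $s$ with
\[
D_1/\kappa<s<D_1-D_0 .
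\]
Define two modifications of $\nu$, in each case adjusting the mass of symbol $3$ to keep the total equal to one:
\begin{align*}
\nu_A&:\quad\nu_A(1)=\eps e^{-s/\eps};\\
\nu_B&:\quad\nu_B(1)=\kappa\eps,\quad\nu_B(2)=\eps e^{-2D_1/\eps},\quad\nu_B(4)=\nu(4)-\eps^{3/4}.
\end{align*}
Pick $b\in X$. Let $q_b=\nu_B$, let $q_i=\nu_A$ for $i\in X\setminus\{b\}$, and let $q_i=\nu'$ otherwise. The set $S'=\{b\}$ differs from $S$.

As $\eps\to0$ we have $D(\nu\|\nu')\to D_1$. The nonzero divergences inside the complement of $S'$ are
\[
D(\nu'\|\nu_A)\to D_0+s<D_1,\qquad D(\nu_A\|\nu')=D(\nu\|\nu')+O(\eps).
\]
The divergences between $S'$ and its complement are
\begin{gather*}
D(\nu_B\|\nu_A)\to\kappa s>D_1,\qquad D(\nu_A\|\nu_B)\to2D_1,\qquad D(\nu'\|\nu_B)\to D_0+2D_1,\\
D(\nu_B\|\nu')=D(\nu\|\nu')+\Big(\log\frac{(1-u)(1-v)}{uv}+o(1)\Big)\eps^{3/4}.
\end{gather*}
The logarithm is positive because $u+v<1$. So $q\in\Theta_{1,\infty}(S')$ for small $\eps$.

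Finally, $D(\nu_A\|\nu)=\eps+o(\eps)$ and $D(\nu_B\|\nu)=(1+\phi(\kappa))\eps+o(\eps)$, since the symbols $3$ and $4$ contribute $O(\eps^{3/2})$ to $\sum_y\nu\,\phi(\,\cdot\,/\nu)$. Hence $E_{1,\infty}(p)\le(N+\phi(\kappa)+o(1))\eps$. Apply Proposition~\ref{prop:stein} and let $\kappa\downarrow1$. Since $\delta^*$ is itself $(\lambda,\infty)$-consistent, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $n$ be large, and suppose that $\delta^*$ outputs $S'\ne S$ while $J(\gamma\|p^{[n]})<\tau^2/50<1$. Put $\beta=M/(e^L-1)$. By Lemma~\ref{lem:types}, it suffices to show that
\begin{equation}\label{eq:goal}
E_{\lambda,L}(p)\le J(\gamma\|p^{[n]})+M\beta(L+3)+o(1)
\end{equation}
as $n\to\infty$, uniformly in $\gamma$. By Lemma~\ref{lem:error}, $H=\{S,S^C\}$, and $S'$ is the smaller class of the accepted partition $P$.

\medskip
\textbf{Cost of regularization.} Let $\bar\gamma$ be the mean of $\gamma_1,\dots,\gamma_M$, so that $w\le\beta\bar\gamma$. Fix $i$ and write $r=p_i^{[n]}$. In each cell, the log-sum inequality gives
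\[
(\gamma_i+w)\log\frac{\gamma_i+w}{(1+\beta)r}\le\gamma_i\log\frac{\gamma_i}r+w\log\frac w{\beta r}\le\gamma_i\log\frac{\gamma_i}r+\beta\bar\gamma\Big(\log\frac{\bar\gamma}r\Big)_+ .
\]
By convexity and \eqref{eq:ratio},
\[
\sum_y\bar\gamma\Big(\log\frac{\bar\gamma}r\Big)_+\le D(\bar\gamma\|r)+1\le\max_jD(\gamma_j\|r)+1\le L+2 .
\]
The sum over cells of $(\gamma_i+w)\log\frac{\gamma_i+w}{(1+\beta)r}$ equals $(1+\|w\|)\big[D(\tg_i\|r)+\log\frac{1+\|w\|}{1+\beta}\big]$. Hence $D(\tg_i\|r)\le D(\gamma_i\|r)+\beta(L+3)$, and
\begin{equation}\label{eq:reg}
J(\tg\|p^{[n]})\le J(\gamma\|p^{[n]})+M\beta(L+3).
\end{equation}

\textbf{Time sharing.} Let $G$ be the group of permutations of $\{1,\dots,M\}$ that map each block to itself. Divide each cell $y\in\Pi_n$ into parts $y_\sigma$, $\sigma\in G$, of equal $\pi$-measure. Define probability densities by
\[
q_i(z)=\tg_{\sigma(i)}(y)\,\frac{\pi(z)}{\pi^{[n]}(y)},\qquad z\in y_\sigma .
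\]
They satisfy \eqref{eq:ratio}. If $i\ne j$ lie in blocks $C$ and $C'$, which may coincide, then
\[
D(q_i\|q_j)=\frac1{|G|}\sum_{\sigma\in G}D(\tg_{\sigma(i)}\|\tg_{\sigma(j)})=\frac1{|C'|}\sum_{j'\in C'}A(C,j').
\]
Since $\lambda t<t'$, the configuration $q$ satisfies \eqref{eq:cluster} for $S'$.

The $q_i$ vanish on unvisited cells, so consider $(1-\eta)q_i+\eta\pi$. These densities are positive and satisfy \eqref{eq:ratio}. For small $\eta$ they satisfy \eqref{eq:cluster}, by the Lipschitz bound used for \eqref{eq:lip}. By convexity their cost is at most $J(q\|p)+\eta ML$. Letting $\eta\to0$ gives $E_{\lambda,L}(p)\le J(q\|p)$.

\medskip
\textbf{Cost of time sharing.} For $z\in y$, put
\[
\xi_n(z)=\log\frac{\mu^{[n]}(y)}{\pi^{[n]}(y)}-\log\frac{\mu(z)}{\pi(z)} .
\]
Every $\sigma\in G$ preserves $S$, so
\[
J(q\|p)=J(\tg\|p^{[n]})+\sum_{i\in S}\int q_i\xi_n .
\]
We have $|\xi_n|\le2L$, and $\xi_n\to0$ almost everywhere by martingale convergence. Also, $D(q_i\|\pi)$ is an average of the numbers $D(\tg_j\|\pi^{[n]})$. By \eqref{eq:reg} it is at most $c_0=1+M\beta(L+3)+L$. For every $s>0$, Jensen's inequality gives
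\[
\int q_i\xi_n\le\frac1s\Big(c_0+\log\int\pi e^{s\xi_n}\Big).
\]
The right side does not depend on $\gamma$, and tends to $c_0/s$ as $n\to\infty$. As $s$ is arbitrary, this and \eqref{eq:reg} prove \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

The middle inequality follows from Theorem~\ref{thm:consistent} and Proposition~\ref{prop:stein}.

\medskip
\textbf{Lower bound.} Put $c=g(N)\lambda\Delta$ and fix $\eta\in(0,\Delta)$. Choose $n_1$ such that one of the two divergences between $\mu^{[n_1]}$ and $\pi^{[n_1]}$ exceeds $\Delta-\eta$, and such that $\|\mu^{[n_1]}-\pi^{[n_1]}\|\ge4\tau/5$.

Let $n\ge n_1$, and suppose that $\delta^*$ errs while $J(\gamma\|p^{[n]})\le c/L$. For large $L$, Lemma~\ref{lem:error} applies. Moreover,
\[
\|\tg_i-p_i^{[n]}\|\le\sqrt{2c/L}+\frac{2M}{e^L-1}.
\]
Coarsen the $\tg_i$ to the fixed partition $\Pi_{n_1}$. This does not increase their divergences, and $D$ is continuous at pairs of positive distributions on $\Pi_{n_1}$. Part (i) of Lemma~\ref{lem:error} therefore gives $t>\Delta-\eta$ for all large $L$, uniformly in $n$.

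Take $X=X_1\cup X_2$ from part (ii). Since $P$ is accepted, both average divergences between $X_1$ and $X_2$ exceed $\lambda t$. Let $\bar q$ be the mean of $\tg_i$ over $X$. Let $\nu\in\{\mu,\pi\}$ be the distribution of the sequences in $X$, and put $\tilde\nu=(\nu^{[n]}+w)/(1+\|w\|)$. Then
\[
\sum_{i\in X}D(\tg_i\|\bar q)=\sum_{i\in X}D(\tg_i\|\tilde\nu)-|X|\,D(\bar q\|\tilde\nu)\le\sum_{i\in X}D(\gamma_i\|\nu^{[n]}),
\]
where the inequality uses joint convexity. Lemma~\ref{lem:key} and $g(|X|)\ge g(N)$ give
\[
J(\gamma\|p^{[n]})\ge(1-o(1))\,\frac{g(N)\lambda(\Delta-\eta)}L ,
\]
with $o(1)$ depending only on $L$ and $M$. The same bound is trivial when $J(\gamma\|p^{[n]})>c/L$. Apply Lemma~\ref{lem:types}, and recall that $\eta$ is arbitrary.

\medskip
\textbf{Upper bound.} Let $X\in\{S,S^C\}$ have size $N$. Let $\nu$ be the distribution of its sequences, let $\nu'$ be the other distribution, and put $h=\nu'/\nu$. Pick $b\in X$, so that $\{b\}\ne S$. We treat the two assertions together.
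\begin{itemize}
\item In general, let $h_1=h_2=1$ and $N_2=M$.
\item If $\log h$ is essentially unbounded above and below, let $h_1\in(0,1)$ be arbitrary, $h_2=2$ and $N_2=N$.
\end{itemize}
Put $N_1=N+(M-N)h_1$ and $\kappa=N_2/(N_2-1)\le2$. Choose $R$ such that the disjoint sets $U_1=\{e^{-R}<h<h_1\}$ and $U_2=\{h_2<h<e^R\}$ have positive measure. Fix $x>\lambda\Delta$. For large $L$, choose $Z_1\subset U_1$ and $Z_2\subset U_2$ with
\[
\nu(Z_1)=\frac x{N_1L},\qquad\nu(Z_2)=\frac x{\kappa L}.
\]
Let $W=\{|\log h|>L-1\}$. Since $\Delta<\infty$, the function $\log h$ is integrable under $\nu$ and $\nu'$, so $\nu(W)+\nu'(W)=o(1/L)$. Define positive functions $f_1,\dots,f_M$ by
\[
\begin{array}{c|cccc}
&Z_1&Z_2&W&\text{elsewhere}\\\hline
f_b&N_1\nu&e^{1-L}\max\{\nu',\kappa\nu\}&\min\{\nu,\nu'\}&\nu\\
f_i,\ i\ne b&e^{1-L}N_1\nu&\max\{p_i,\kappa\nu\}&\min\{\nu,\nu'\}&p_i
\end{array}
\]
For large $L$, their ratios are at most $e^{L-1}$, and their integrals are $z_i=1+O(1/L)$. Hence the densities $q_i=f_i/z_i$ satisfy \eqref{eq:ratio}. To pass from $f$ to $q$, we use that positive functions $f,f'$ with integrals $z,z'$ satisfy
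\begin{equation}\label{eq:norm}
\int f'\phi(f/f')=zD\Big(\frac fz\Big\|\frac{f'}{z'}\Big)+z'\phi\Big(\frac z{z'}\Big).
\end{equation}

We first check \eqref{eq:cluster} for $\{b\}$. For $i,j\ne b$, the integral $\int f_j\phi(f_i/f_j)$ receives nothing from $Z_1\cup W$, receives $O(1/L)$ from $Z_2$, and receives at most $\Delta$ from the rest. Next, $\phi(r)\ge r(\log r-1)$. For $i\ne b$, we have $f_b/f_i=e^{L-1}$ on $Z_1$ and $f_i/f_b\ge e^{L-1-R}$ on $Z_2$. Therefore
\[
\int_{Z_1}f_i\phi(f_b/f_i)\ge\frac xL(L-2),\qquad\int_{Z_2}f_b\phi(f_i/f_b)\ge\frac xL(L-2-R).
\]
By \eqref{eq:norm}, the divergences that do not involve $b$ are at most $\Delta+o(1)$, and those between $b$ and another index are at least $x-o(1)$. So $q\in\Theta_{\lambda,L}(\{b\})$ for large $L$.

It remains to bound $\sum_i\int p_i\phi(f_i/p_i)$. We use $\phi\le1$ on $[0,1]$. The set $W$ contributes $o(1/L)$. The set $Z_1$ contributes at most
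\[
\nu(Z_1)\big[\phi(N_1)+(N-1)+(M-N)h_1\big]=\frac xL\log N_1 .
\]
On $Z_2$, the integrand is at most $\nu$ for $i=b$, and equals $\nu\phi(\kappa)$ for the other $i\in X$. For $i\notin X$ it equals $\nu h\,\phi(\max\{1,\kappa/h\})$. The factor multiplying $\nu$ is nonincreasing in $h$, so it is at most $\phi(\kappa)$ when $h\ge1$, and it is zero when $h\ge2$. In both cases $Z_2$ contributes at most
\[
\nu(Z_2)\big[1+(N_2-1)\phi(\kappa)\big]=\frac xL(N_2-1)\log\frac{N_2}{N_2-1}.
\]
By \eqref{eq:norm},
\[
\limsup_{L\to\infty}L\,E_{\lambda,L}(p)\le x\Big[\log N_1+(N_2-1)\log\frac{N_2}{N_2-1}\Big].
\]
Let $x\downarrow\lambda\Delta$. In the first case the bracket equals $g(M)$. In the second it tends to $g(N)$ as $h_1\to0$. \qed

\end{document}
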